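# One Link of Gradient Tracking Reveals the Objective Functions of All Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy guarantees in distributed optimization often rely on the attacker missing some messages, for example because every agent has a trustworthy neighbor. This paper determines what a single link discloses. We consider gradient tracking on any strongly connected directed graph, with any fixed weights and step sizes for which it converges linearly. For generic real-analytic objectives in dimension at least two, we prove that the states sent by one agent in one run determine the number of agents, the graph, and the objective function of every agent. The objectives are determined up to a common scale, affine terms and multiples of $\|x\|^2$. The attacker may start listening arbitrarily late and knows none of the parameters. Masks that stop, or decay faster than every geometric sequence, do not help. In logistic regression with enough samples, every training sample in the network is determined. Conversely, a geometrically decaying Gaussian mask prevents this identification and keeps exact linear convergence.

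## 1 Introduction

In distributed optimization, agents exchange iterates instead of data. It is natural to hope that an attacker who sees a small part of the network learns little about the rest. Xie, Liu and Chai (2025) ask how gradient tracking discloses private information, and whether the usual assumption of a trustworthy neighbor can be dropped. We ask what that assumption protects in the first place. Earlier work falls into three groups.

Attacks with a complete local view use all messages that enter and leave the victim. Xie et al. (2025) add up these messages to obtain the victim's gradient at the optimum. Maithripala, Qiu and Lin (2026) recover whole gradient trajectories when all messages, the weights and the step size are known. Gradients can in turn expose training data (Zhu, Liu and Han, 2019).

Guarantees against a partial view exhibit several explanations of the same observations. Yan, Sundaram, Vishwanathan and Qi (2013) give topological conditions under which gradients, treated as arbitrary unknown inputs, cannot be reconstructed. Gupta, Gade, Chopra and Vaidya (2020) protect the affine parts of the objectives with zero-sum masks. Gao, Wang and Nedić (2023) randomize the first iterations, and show that one trustworthy neighbor then leaves an agent's gradient undetermined. Such results leave open how much of the objective *function* is hidden.

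Identification from a partial view is closest to our subject. Liu, Wu, Manchester and Shi (2019) treat eavesdropping on distributed linear computations as system identification. El Mrini, Cyffers and Bellet (2024) reconstruct data of non-neighbors when the gossip matrix is known, treating gradients as approximately constant. Vizuete and Hendrickx (2023) identify nonlinear functions in a known network that is excited from outside. In our problem nothing is excited, the network is unknown, and the unknown functions range over an infinite-dimensional class.

The contributions are as follows. 1) One link determines the graph and all objectives, for every topology and every admissible choice of secret weights (Theorem 1). The victim may be arbitrarily far away, and all its neighbors may be honest. The affine terms protected by earlier guarantees are therefore almost all that is protected. 2) With known generic weights and small steps, only the Hessians need to be generic, and the objectives are determined up to affine terms (Theorem 2). For logistic regression, both theorems give the raw samples (Corollary 1). 3) The condition on the masks is sharp: every geometric decay rate protects sufficiently high derivatives, even when all links are tapped (Theorem 3).

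Theorems 1 and 2 concern exact messages, as do the guarantees above. We do not bound the numerical precision that the attack needs. The weights must eventually be constant, so weights redrawn forever and the vanishing weight factors of Xie et al. are not covered.

Section 2 formulates the problem and outlines the attack. Section 3 analyzes how the iterates converge. Section 4 proves the main results, Section 5 applies them to training data, and Section 6 concludes.

*Notation:* The graph is $\mathbb G=([n],\mathcal E)$ with $n\ge2$, and $(j,i)\in\mathcal E$ means that $j$ sends to $i$. The length of a shortest path from $j$ to $i$ is $d(j,i)$. An $n\times n$ matrix acts on $(\mathbb C^p)^n$ blockwise. A $p\times p$ block is *scalar* if it is a multiple of $I$. The coefficient of $\zeta^\beta$ in a power series $F$ is $[F]_\beta$. Nonzero numbers are *multiplicatively independent* if no nontrivial product of their integer powers equals 1. A sequence is *transient* if it is $O(\epsilon^k)$ for every $\epsilon>0$.

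## 2 Problem Formulation and Algorithm

### 2.1 Problem Formulation

The agents seek the minimizer $x^*\in\mathbb R^p$ of $\sum_{i=1}^n f_i(x)$.

**Assumption 1.** Each $f_i$ is real analytic on $\mathbb R^p$, is strongly convex, and has an $L$-Lipschitz gradient.

**Assumption 2.** The graph is strongly connected. The matrix $A$ is row-stochastic and $B$ is column-stochastic. The entries $A_{ij}$ and $B_{ij}$ are positive exactly when $j=i$ or $(j,i)\in\mathcal E$. The step sizes $\alpha_i$ are positive.

The agents run the AB algorithm with two privacy mechanisms added:

$$
\begin{aligned}
x_i^{k+1}&=\sum_jA_{ij}x_j^k-\alpha_iy_i^k,\\
y_i^{k+1}&=\sum_jB_{ij}y_j^k+g_i^{k+1}-g_i^k,\\
g_i^k&=\nabla f_i(x_i^k)+\omega_i^k,\qquad y_i^0=g_i^0+b_i,\qquad \sum_ib_i=0 .
\end{aligned}\tag{1}
$$

The *mask* $\omega$ is private noise. The *offsets* $b_i$ and the states $x_i^0$ represent the outcome of any preliminary phase that preserves the tracking property, such as finitely many rounds with secret random weights. With $A=B$ and a common step size, (1) is a masked version of DIGing (Nedić, Olshevsky and Shi, 2017).

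Let $\xi^k$ stack first the vectors $x_i^k-x^*$ and then the vectors $y_i^k-g_i^k+\nabla f_i(x^*)$. The latter sum to zero, so $\xi^k$ lies in a space $\Xi$ of dimension $N=(2n-1)p$.

**Assumption 3.** There are $C>0$ and $\rho\in(0,1)$ such that, when $\omega=0$, we have $\|\xi^k\|\le C\rho^k\|\xi^0\|$ for all $\xi^0\in\Xi$.

This holds for all sufficiently small step sizes (Xin and Khan, 2020). An *instance* consists of a graph, weights, step sizes and objectives satisfying Assumptions 1–3. A *run* is specified by $\xi^0$ and the mask.

The attacker sees $x_1^k$ for all large $k$, and nothing else. It may be a curious out-neighbor of agent 1 or an eavesdropper on one link.

**Definition 1.** Let $\mathbb F$ be the field generated over $\mathbb Q$ by the weights and step sizes. An instance is *generic to order $Q$* if the distinct partial derivatives of orders $2,\dots,Q$ of $f_1,\dots,f_n$ at $x^*$ are algebraically independent over $\mathbb F$.

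For each choice of weights and step sizes, this excludes a Lebesgue null set of values of finitely many derivatives. The weights themselves are unrestricted.

### 2.2 Privacy Leakage in Gradient Tracking

Summing the tracker update shows that the total net flow of tracker messages out of agent $i$ is $\nabla f_i(x^*)+b_i$. For $b=0$ this is the leak identified by Xie et al. The offsets close it. Indeed, if $\sum_iu_i=0$, then replacing $f_i$ by $f_i+u_i^Tx$ and $b_i$ by $b_i-u_i$ changes no message.

Stronger privacy claims are often based on counting unknowns, but such a count can miss constraints. In the two-agent system of Xie et al., the messages are $u_i^k=x_i^k-\alpha_iy_i^k$ and $w_i^k=[B_k]_{ji}y_i^k$. They satisfy

$$
u_i^{k+1}-u_i^k=[A_k]_{ij}(u_j^k-u_i^k)-\frac{\alpha_i}{[B_{k+1}]_{ji}}\,w_i^{k+1}.
$$

Whenever the two vectors on the right are linearly independent, this reveals $[A_k]_{ij}$ and hence $x_i^{k+1}$, contrary to the count in their Theorem 2. The constraint used in this paper is that all of an agent's unknown gradients come from one function.

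### 2.3 A Single-Link Attack

Put $L_A=I-A$, $L_B=I-B$, $D=\operatorname{diag}(\alpha_i)$, $H_i=\nabla^2f_i(x^*)$ and $H=\operatorname{diag}(H_i)$. Let $X$ extract the first part of $\xi$, and let $X_i$ extract its $i$-th block. Let $\gamma$ apply to block $i$ the map

$$\gamma_i(u)=\nabla f_i(x^*+u)-\nabla f_i(x^*)-H_iu .$$

Then (1) becomes

$$
\xi^{k+1}=\Phi(\xi^k)-E\omega^k,\qquad \Phi(\xi)=J\xi-E\gamma(X\xi),\tag{2}
$$

where $J=I-M$ and $M=M_0+EHX$ act on $\Xi$, with

$$
M_0=\begin{pmatrix}L_A&D\\0&L_B\end{pmatrix},\qquad E=\begin{pmatrix}D\\L_B\end{pmatrix}.
$$

We write $E_i$ for the $i$-th block column of $E$, and $\lambda_1,\dots,\lambda_N$ for the eigenvalues of $J$.

The observed sequence turns out to be a sum of geometric sequences with the distinct ratios $\lambda^\beta$. The attacker first separates these terms. It then identifies the linear part of (2), which is the difficult step. Finally, the terms with $|\beta|=m$ give a linear system for the derivatives of order $m+1$ of all the objectives.

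## 3 Convergence Analysis

### 3.1 Basic Definitions and Lemmas

Let $G(\sigma)=X(\sigma I-M)^{-1}E$, with blocks $G_{ij}$, and let $G^0$ be the same function for $H=0$. Define

$$
P_1=L_A+DL_BD^{-1}+DH,\qquad P_0=DL_BD^{-1}L_A,
$$

and $P(\sigma)=\sigma^2I-\sigma P_1+P_0$. Direct computation gives

$$
\begin{aligned}
G^0(\sigma)&=\sigma(\sigma I-L_A)^{-1}D(\sigma I-L_B)^{-1},\\
G(\sigma)&=(I-G^0(\sigma)H)^{-1}G^0(\sigma)=\sigma P(\sigma)^{-1}D,
\end{aligned}\tag{3}
$$

$$
XM^2-P_1XM+P_0X=0,\qquad \mathbf 1^TD^{-1}P_1\mathbf 1=\sum_iH_i.\tag{4}
$$

**Lemma 1.** (a) As an $n\times n$ matrix, $P_0$ has kernel spanned by $\mathbf 1$ and left kernel spanned by $\mathbf 1^TD^{-1}$.

(b) There are numbers $\kappa_{ij}\ne0$, independent of $H$, such that as $|\sigma|/(1+\|H\|)\to\infty$,

$$G_{ij}(\sigma)=\kappa_{ij}\,\sigma^{-d(j,i)-1}(I+o(1)).$$

**Proof.** (a) Take positive vectors with $u_A^TL_A=0$ and $L_Bu_B=0$. If $P_0v=0$, then $L_Av=cDu_B$ for some $c$. Multiplying by $u_A^T$ gives $c=0$, so $v$ is a multiple of $\mathbf 1$. Hence $P_0$ has rank $n-1$. Clearly $\mathbf 1^TD^{-1}P_0=0$.

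(b) We have $G^0=\sum_{s,t\ge0}\sigma^{-s-t-1}L_A^sDL_B^t$. The $(i,j)$ entry of $L_A^sDL_B^t$ vanishes for $s+t<d(j,i)$. At equality only shortest paths contribute, and all have the same sign. This proves (b) for $H=0$. In the series $G=G^0+G^0HG^0+\cdots$, the triangle inequality for $d$ shows that each further term gains a factor $O(\|H\|/|\sigma|)$. ∎

When the $\lambda_j$ are distinct, choose eigenvectors $v_j$ and put

$$\Lambda=\operatorname{diag}(\lambda_j),\qquad V_i=X_i[v_1,\dots,v_N].$$

For $t\ge0$, let $W_{i,t}$ be the row space of $V_i\Lambda^t$. It is a $p$-dimensional space of linear forms on $\mathbb C^N$.

**Lemma 2.** For an instance that is generic to order 2:

(a) $\lambda_1,\dots,\lambda_N$ are multiplicatively independent, and in particular distinct;

(b) $X_1v_j\ne0$ for every $j$;

(c) $G_{1i}(1)$ is invertible for every $i$;

(d) $W_{i,t}\cap W_{j,t'}=\{0\}$ whenever $(i,t)\ne(j,t')$.

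**Proof.** Each assertion says that certain polynomials over $\mathbb F$ in the entries of $H$ do not vanish. For (a), these are $\det J$ and, for each $\beta\ne\beta'$, the product of $\lambda^\beta-\lambda^{\beta'}$ over all orderings of the eigenvalues. The other assertions are rank conditions. It therefore suffices to verify each one for some $H$.

For (c), take $H=hI$ with $h$ large. By (3), $G(1)=-(hI-BD^{-1}A)^{-1}$. The matrix $BD^{-1}A$ is nonnegative and irreducible, so every entry of this inverse is nonzero.

For the rest, take diagonal $H_i$ whose entries are independent indeterminates. The system splits into $p$ systems in disjoint sets of variables. We may thus assume $p=1$ and $H=\operatorname{diag}(h_i)$, provided that for (a) we show that no nontrivial product of integer powers of the $\lambda_j$ is constant.

The polynomial $\chi(\sigma)=\det(\sigma I-M)$ is monic of degree $2n-1$ and is affine in each $h_i$. By (3), $\sigma\chi(\sigma)=\det P(\sigma)$. We claim that $\chi$ is irreducible in $\mathbb C[\sigma,h]$.

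A factor free of $h$ divides the coefficient of $h_1\cdots h_n$, which is $\pm\sigma^{n-1}\det D$. By Lemma 1(a) and (4), $\chi(0)$ is a nonzero multiple of $\sum_ih_i$. Such a factor is therefore constant. Any other factorization splits the variables $h_i$ between the two factors, which forces $\partial_{h_i}\partial_{h_j}\log\chi=0$ for some $i\ne j$. But this derivative equals $-G_{ij}G_{ji}$, which is nonzero by Lemma 1(b). The claim follows.

If an eigenvector satisfies $X_iv=0$, its eigenvalue persists when $h_i$ varies. That eigenvalue of $M$ is then a root of $\partial_{h_i}\chi=-\chi G_{ii}$, which has degree exactly $2n-2$ in $\sigma$. This contradicts irreducibility. So $X_iv_j\ne0$ for all $i,j$, proving (b).

Next, all coefficients of $\chi(1-z)$ have degree at most one in $h_1$. The leading coefficient is constant. The coefficient of $z^{2n-2}$ has degree one by the previous paragraph. So does the constant term, since it contains $h_1\cdots h_n$. Extend the valuation $-\deg_{h_1}$ to the splitting field. By the Newton polygon, exactly one root $\lambda_j$ has nonzero valuation. The Galois group is transitive, so each $\lambda_j$ plays this role for some valuation. If $\prod_j\lambda_j^{e_j}$ is constant, applying these valuations gives $e_j=0$ for all $j$. This proves (a).

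For (d), we must show that $X_jJ^t$ is not a multiple of $X_i$ unless $(j,t)=(i,0)$. For $j=i$, the row $V_i$ has no zero entry and $\lambda_1^t\ne\lambda_2^t$. For $j\ne i$, we have $X_iE_j=0$, whereas $X_jJ^tE_j$ has leading term $\alpha_j(-\alpha_jh_j)^t$ in $h_j$. ∎

For $m\ge2$ and a tuple $\varphi=(\varphi_1,\dots,\varphi_n)$ of homogeneous polynomials of degree $m+1$ on $\mathbb C^p$, define

$$
\mathcal T_m\varphi=\Big(\sum_{i=1}^nG_{1i}(1-\lambda^\beta)\,[\nabla\varphi_i(V_i\zeta)]_\beta\Big)_{|\beta|=m}.\tag{5}
$$

The next lemma says that the contributions of different agents never cancel.

**Lemma 3.** If the instance is generic to order 2, then $\mathcal T_m$ is injective for every $m\ge2$.

**Proof.** Injectivity does not depend on the order or scaling of the eigenvectors. For a positive integer $\tau$, the substitution $H\mapsto\tau H$ is an automorphism of $\mathbb F(H)$, and it extends to the algebraic closure. It is therefore enough to prove injectivity with $\tau H$ in place of $H$, for one large $\tau$.

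As $\tau\to\infty$, the matrix $M/\tau$ tends to $EHX$. The nonzero eigenvalues of $EHX$ are those of the blocks $\alpha_iH_i$, and they are distinct by genericity. Each agent $i$ thus has $p$ associated eigenpairs $(\mu,v)$ of $M$. For each of them, $v$ is bounded and $(\mu/\tau,X_iv)$ tends to an eigenpair $(\hat\mu,\hat v)$ of $\alpha_iH_i$.

The eigenvalue equation gives $Xv=\tau G^0(\mu)HXv$. For $l\ne i$ the matrix $I-\alpha_lH_l/\hat\mu$ is invertible, so Lemma 1(b) yields

$$\|X_lv\|\le C'\sum_{j\ne l}\tau^{-d(j,l)}\|X_jv\|.$$

Substituting this bound into itself $n$ times gives $X_lv=O(\tau^{-d(i,l)})$.

Let row block $i$ of (5) consist of the indices $\beta$ supported on the $p$ eigenpairs of agent $i$. For these, $(1-\lambda^\beta)/\tau^m$ has a nonzero limit. Since $m\ge2$, Lemma 1(b) applies at $\sigma=1-\lambda^\beta$. Multiply row block $i$ by $\tau^{m(d(i,1)+1)}$. Its part acting on $\varphi_l$ is then

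$$O\big(\tau^{-m(d(i,l)+d(l,1)-d(i,1))}\big).$$

This is bounded, and for $l\ne i$ it tends to zero unless $d(l,1)<d(i,1)$. The part acting on $\varphi_i$ tends to an injective map, because in the limit it lists nonzero multiples of all coefficients of $\nabla\varphi_i$ in an eigenbasis of $H_i$.

Along a subsequence, the selected rows therefore converge to a block triangular map with injective diagonal blocks. That map is injective, and so is $\mathcal T_m$ for some large $\tau$. ∎

The last lemma is the differentiation argument familiar from the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973).

**Lemma 4.** Let $W_0,\dots,W_s$ be spaces of linear forms. Let $\Pi_l$ be a homogeneous polynomial of degree $m\ge s$ in the forms of $W_l$, and suppose $\sum_l\Pi_l=0$.

(a) If $\Pi_0$ is a nonzero multiple of $\theta^m$ for a nonzero form $\theta$, then $\theta\in W_l$ for some $l\ge1$.

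(b) If $W_0\cap W_l=\{0\}$ for all $l\ge1$, then $\Pi_0=0$.

**Proof.** Suppose the conclusion fails. For $l=1,\dots,s$ in turn, differentiate in a direction annihilated by $W_l$. This removes $\Pi_l$. In (a), choose a direction on which $\theta$ is nonzero. In (b), these directions induce every linear functional on $W_0$, so one of them keeps the current derivative of $\Pi_0$ nonzero. After $s$ steps, a nonzero polynomial equals zero. ∎

### 3.2 Convergence Results

Fix $\varrho\in(\rho,1)$ and choose $T$ with $C\rho^T\le\varrho^T$. Since $\Phi$ is globally Lipschitz, comparison with the unmasked iteration gives

$$\|\xi^{k+T}\|\le\varrho^T\|\xi^k\|+C'\sum_{l=k}^{k+T-1}\|\omega^l\|.$$

Iterating,

$$
\|\xi^k\|\le C''\Big(\varrho^k\|\xi^0\|+\sum_{l<k}\varrho^{k-l}\|\omega^l\|\Big).\tag{6}
$$

We use Poincaré's linearization theorem (Arnold, 1988). It states that a holomorphic map fixing the origin is locally biholomorphically conjugate to its linear part if its eigenvalues satisfy $0<|\lambda_j|<1$ and $\lambda_j\ne\lambda^\beta$ for all $|\beta|\ge2$.

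Assumption 3 gives $|\lambda_j|\le\rho$. So if the $\lambda_j$ are multiplicatively independent, there is a convergent series $\Psi(\zeta)=\sum_jv_j\zeta_j+\cdots$ with $\Psi(\Lambda\zeta)=\Phi(\Psi(\zeta))$. Comparing coefficients gives

$$
[X\Psi]_\beta=G(1-\lambda^\beta)\,[\gamma(X\Psi)]_\beta,\qquad|\beta|\ge2.\tag{7}
$$

Let $\varphi^{(m)}$ collect the Taylor terms of degree $m+1$ of the $f_i$ at $x^*$. Then

$$
\big([X_1\Psi]_\beta\big)_{|\beta|=m}=\mathcal T_m\varphi^{(m)}+w_m,\tag{8}
$$

where $w_m$ is obtained by rational operations from $G$, $\Lambda$, the $V_i$ and $\varphi^{(2)},\dots,\varphi^{(m-1)}$.

**Proposition 1.** Suppose the $\lambda_j$ are multiplicatively independent and the mask is transient.

(a) There is an amplitude vector $\bar\zeta\in\mathbb C^N$ such that $\xi^k-\Psi(\Lambda^k\bar\zeta)$ is transient.

(b) Call the run *exciting* if $\bar\zeta$ has no zero entry. For each fixed mask, the run is exciting for almost every $\xi^0\in\Xi$.

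(c) Suppose two such instances both have the property in Lemma 2(b). Suppose also that they have exciting runs in which $x_1^k$ is the same for all large $k$. Mark the second instance by primes. Then $n'=n$ and the minimizers agree. After reordering and rescaling the $v'_j$,

$$\Lambda'=\Lambda,\qquad\bar\zeta'=\bar\zeta,\qquad X_1\Psi'=X_1\Psi .$$

**Proof.** (a) By (6), $\zeta^k=\Psi^{-1}(\xi^k)$ is defined for large $k$. It satisfies $\zeta^{k+1}=\Lambda\zeta^k+\varepsilon^k$ with $\varepsilon^k=O(\|\omega^k\|)$. Hence $\bar\zeta=\lim\Lambda^{-k}\zeta^k$ exists, and

$$
\Lambda^K\bar\zeta-\zeta^K=\sum_{k\ge K}\Lambda^{K-k-1}\varepsilon^k\tag{9}
$$

is transient in $K$.

(b) For large $K$, formula (9) makes $\Lambda^K\bar\zeta$ a holomorphic function of $\zeta^K$ on a fixed small polydisc. This function tends uniformly to the identity as $K\to\infty$, so none of its entries vanishes identically. The nearby real states $\xi^K$ that give a zero amplitude therefore form a null set.

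Each step of (2) is an analytic map whose Jacobian determinant is nonzero at the origin. It therefore pulls null sets back to null sets. Every run converges, so a union over $K$ proves (b).

(c) The minimizer is $\lim x_1^k$. By (a), the series $\sum_k(x_1^k-x^*)z^k$ extends to a meromorphic function on $\mathbb C$. The numbers $\lambda^\beta$ are distinct, and the principal parts of this function are

$$\frac{[X_1\Psi]_\beta\,\bar\zeta^\beta}{1-\lambda^\beta z}.$$

Changing finitely many terms of the series does not affect them.

Every $1/\lambda_j$ is a pole, because $X_1v_j\bar\zeta_j\ne0$. The reciprocals of the poles thus generate the free commutative semigroup on $\lambda_1,\dots,\lambda_N$. The $\lambda_j$ are exactly its elements that are not products of two others. So the two instances have the same eigenvalues, and $n'=n$. Rescale the $v'_j$ so that $\bar\zeta'=\bar\zeta$, and compare principal parts. ∎

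Part (b) covers random initial states with random offsets. By Section 2.2, it also covers $b=0$ for almost every zero-sum linear perturbation of the objectives.

## 4 Privacy Analysis

We begin with an attacker who knows nothing about the network.

**Theorem 1.** Let $p\ge2$. Consider two instances, each generic to order $3n^2p^2$ for its own number $n$ of agents. Take an exciting run of each, with transient masks. If $x_1^k$ is the same in both runs for all large $k$, then $n'=n$, and the agents other than 1 can be relabelled so that:

(a) the graphs are equal;

(b) there are $c>0$ and reals $e_i$ with $\sum_ie_i=0$ such that $\alpha_i=c\alpha_i'$ and

$$f_i'(x)=cf_i(x)+e_i\|x\|^2+\text{an affine function}\qquad\text{for all }i\text{ and all }x\in\mathbb R^p;$$

(c) the difference between the two state sequences of each agent is transient.

If both instances use DIGing, then also $A'=A$ and every $e_i=0$.

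Thus one decoding rule, applied to the observed sequence alone, is correct for all exciting runs of all generic instances. Some restriction on the second instance is necessary, since an agent can be split into two identical copies without changing $x_1^k$.

The idea of the proof is that a false explanation has only finitely many free weights and Hessian entries. It cannot keep adjusting them to fit one generic Taylor coefficient after another. Algebraic independence is used in a related way in rigidity theory (Connelly, 2005).

**Proof.** Choose the $v_j$ algebraic over $\mathbb F(H)$. By Lemma 2 and Proposition 1(c), we may assume $n'=n$, $\Lambda'=\Lambda$ and $X_1\Psi'=X_1\Psi$. In particular $V_1'=V_1$.

*Step 1: the maps $\mathcal T_m$ and $\mathcal T_m'$ have the same range for some $m\ge(n+1)N$.*

Let $\mathbb F_m$ be generated over $\mathbb F(H)$ by the coefficients of $\varphi^{(2)},\dots,\varphi^{(m)}$, with $\mathbb F_1=\mathbb F(H)$. Let $\mathbb K_m$ be the algebraic closure of $\mathbb F_m(A',B',D',H')$.

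Both sets of eigenvectors have entries in $\mathbb K_1$, because the equation $X_1v_j'=X_1v_j$ fixes the scale of $v_j'$. Hence all $\mathcal T_m$ and $\mathcal T_m'$ are defined over $\mathbb K_1$. By (8),

$$
\mathcal T_m\varphi^{(m)}+w_m=\mathcal T_m'\varphi'^{(m)}+w_m'.\tag{10}
$$

Since $\mathcal T'_m$ is injective, induction on $m$ shows that $w_m$ and $w_m'$ have entries in $\mathbb K_{m-1}$, and that $\varphi'^{(m)}$ has coefficients in $\mathbb K_m$.

Let $t_m$ be the transcendence degree of $\mathbb K_m$ over $\mathbb F_m$. This sequence is nonnegative and nonincreasing, and $t_1\le2n^2+np^2$. Thus $t_m=t_{m-1}$ for some $m$ with

$$(n+1)N\le m\le(n+1)N+2n^2+np^2<3n^2p^2 .$$

By genericity, the coefficients of $\varphi^{(m)}$ are algebraically independent over $\mathbb F_{m-1}$. Since $t_m=t_{m-1}$, additivity of transcendence degree shows that they remain independent over $\mathbb K_{m-1}$.

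Let $\theta$ be a linear functional over $\mathbb K_1$ that vanishes on the range of $\mathcal T_m'$. By (10), $\theta\mathcal T_m\varphi^{(m)}\in\mathbb K_{m-1}$. Independence forces $\theta\mathcal T_m=0$. So the range of $\mathcal T_m$ lies in that of $\mathcal T_m'$. By Lemma 3 the two ranges have the same dimension, and they are equal.

*Step 2: matching the agents.*

Define matrices $\Gamma_{i,t}$, and likewise $\Gamma'_{i,t}$, by

$$\prod_j(z-\lambda_j)\,G_{1i}(1-z)=\sum_{t=0}^{N-1}\Gamma_{i,t}z^t .$$

By Lemma 2, $\Gamma_{i,0}$ is invertible. Multiply component $\beta$ of (5) by $\zeta^\beta\prod_j(\lambda^\beta-\lambda_j)$ and sum over $\beta$. Step 1 then says that for every $\varphi$ there is a $\varphi'$, and conversely, such that

$$
\sum_{i,t}\Gamma_{i,t}\nabla\varphi_i(V_i\Lambda^t\zeta)=\sum_{j,t}\Gamma'_{j,t}\nabla\varphi_j'(V_j'\Lambda^t\zeta).\tag{11}
$$

Fix $i$ and a nonzero $a\in\mathbb C^p$. Take $\varphi_i(u)=(a^Tu)^{m+1}/(m+1)$ and $\varphi_l=0$ for $l\ne i$. The left side of (11) becomes

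$$\sum_t\Gamma_{i,t}\,a\,(a^TV_i\Lambda^t\zeta)^m .$$

Apply Lemma 4(a) to a coordinate in which $\Gamma_{i,0}a$ is nonzero. By Lemma 2(d), the form $a^TV_i$ lies in no $W_{i,t}$ with $t\ge1$. It must therefore lie in some $W'_{j,t}$.

Hence $W_{i,0}$ is covered by finitely many spaces of its own dimension, and so equals one of them, say $W'_{j,t}$. By symmetry, $W'_{j,0}=W_{l,t'}$ for some $l$ and some $t'\ge0$. Then $W_{i,0}=W_{l,t+t'}$, and Lemma 2(d) gives $t=t'=0$. After relabelling, $V_i'=R_iV_i$ with $R_i$ invertible. Since $V_1'=V_1$, agent 1 keeps its label and $R_1=I$.

Now $W'_{j,t}=W_{j,t}$ for all $j,t$. By Lemmas 2(d) and 4(b), equation (11) holds separately for each pair of indices. Recombining the terms of agent $i$ gives

$$G_{1i}(\sigma)\,a\,(a^Tu)^m=G'_{1i}(\sigma)\,\nabla\varphi_i'(R_iu)\qquad\text{for all }u .$$

The vector $G_{1i}'(\sigma)^{-1}G_{1i}(\sigma)a$ is therefore independent of $\sigma$. By Lemma 1(b), it is a nonzero multiple of $a$. So $\nabla\varphi_i'(u)$ is a nonzero constant multiple of $a(a^TR_i^{-1}u)^m$.

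Symmetry of the Hessian of $\varphi'_i$ now forces $R_i^{-T}a$ to be parallel to $a$. Since $a$ is arbitrary, $R_i=r_iI$ for a number $r_i$.

*Step 3: the linear part.*

Put $R=\operatorname{diag}(r_i)$ and $\Delta_l=R^{-1}P_l'R-P_l$ for $l=0,1$. Apply the first identity in (4) to corresponding eigenvectors of the two instances and subtract. This gives $\Delta_1XM=\Delta_0X$, that is,

$$
\Delta_1\big((L_A+DH)x+Ds\big)=\Delta_0x\qquad\text{whenever }\sum_is_i=0.\tag{12}
$$

Taking $x=0$ shows that $\alpha_j[\Delta_1]_{ij}$ does not depend on $j$. The off-diagonal blocks of $\Delta_1$ are scalar, so this common value is $k_iI$ for a number $k_i$.

Taking $s=0$ then shows that $[\Delta_0]_{ij}-k_iH_j$ is scalar. Every block of $\Delta_0$ is scalar, while $H_j$ is not, because it is generic and $p\ge2$. Thus all $k_i=0$, and $\Delta_1=\Delta_0=0$.

By Lemma 1(a), comparing the kernels of $P_0$ and $P'_0$ gives $R=r_1I=I$. So $P'=P$. Comparing left kernels gives $D=cD'$ with $c>0$.

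For $i\ne j$ we have

$$[P_1]_{ij}=-(A_{ij}+\alpha_iB_{ij}/\alpha_j)I,$$

which is nonzero exactly on the edges. This proves (a). The diagonal blocks give $H_i'=cH_i+2e_iI$, and the second identity in (4) gives $\sum_ie_i=0$. For DIGing, the off-diagonal blocks determine $A$, and then the diagonal blocks give $e_i=0$.

*Step 4: the nonlinear part.*

We now have $V_i'=V_i$, and (3) gives $G=cG'$. Hence $X\Psi'$ satisfies the same recursion (7) as $X\Psi$, with $\gamma'/c$ in place of $\gamma$.

Suppose $\gamma'/c$ and $\gamma$ agree below degree $m$. Then $w_m'=w_m$, and (10) reads

$$\mathcal T_m\big(\varphi^{(m)}-\varphi'^{(m)}/c\big)=0 .$$

By Lemma 3 they agree in degree $m$ as well. Induction and analyticity give $\gamma'=c\gamma$ everywhere, which proves (b). Finally, $X\Psi'=X\Psi$ and $\bar\zeta'=\bar\zeta$, so Proposition 1(a) gives (c). ∎

The proof recovers $P_0$, $P_1$ and $D\gamma$. Eliminating $y$ from the unmasked algorithm leaves a recursion for $x-x^*$ that involves exactly these quantities. One link therefore reveals the full law of motion of all the states.

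When the weights are known, the linear part can be identified directly.

**Theorem 2.** For every $p\ge1$, every strongly connected graph, and almost every choice of weights and step sizes, there is $L_0>0$ with the following property. Consider two instances with these parameters and $L\le L_0$, and a run of each with a transient mask. Suppose the first instance is generic to order 2 and its run is exciting. If $x_1^k$ is the same in both runs for all large $k$, then $f_i'-f_i$ is affine for every $i$.

No genericity is required of the second instance. The condition $L\le L_0$ is a small-step condition, since scaling all step sizes is equivalent to scaling all objectives.

**Proof.** Take the off-diagonal edge weights and the step sizes algebraically independent over $\mathbb Q$.

*Step 1: the system with $p=1$ and $H=0$.*

Specialize $A$ to a spanning tree directed away from a root, with distinct positive edge weights. After reordering, $L_A$ is triangular with distinct diagonal entries. Consequently the generic $L_A$ and all its principal submatrices have simple spectra. The same holds for $L_B$, by transposition.

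With this tree, $L_B=0$ and $D=I$, we get $G_{ii}^0=1/(\sigma-[L_A]_{ii})$. So the functions $G^0_{11},\dots,G^0_{nn}$ are generically linearly independent.

The eigenvalues of $M_0$ are those of $L_A$ together with the nonzero ones of $L_B$. We show that each is simple and has an eigenvector $w$ with $X_1w\ne0$.

Suppose an eigenvector $u$ of $L_A$ has support $S\ne[n]$. Its restriction is an eigenvector of $[L_A]_{SS}$, so it can be scaled to be algebraic over the weights in the rows $S$. Some $j\notin S$ has an in-neighbor in $S$. Row $j$ then gives $\sum_{l\in S}A_{jl}u_l=0$, which contradicts independence.

Now let $L_Bs=\nu s$ with $\nu\ne0$ and $s\ne0$. The determinant of $\nu I-L_A$ and every entry of its inverse are nonzero rational functions of the weights in $A$, as one sees by scaling those weights toward zero. They are therefore nonzero generically, and $\nu$ is a simple eigenvalue of $M_0$. Its eigenvector satisfies $Xw=(\nu I-L_A)^{-1}Ds$. The first entry is a nonzero linear form in the step sizes, and so is nonzero.

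*Step 2: recovering the Hessians.*

For each eigenvalue $\nu$ from Step 1, choose right and left eigenvectors with $X_1w_\nu=u_\nu^Tw_\nu=1$. For small $H$, the $p$ eigenvalues of $M$ near $\nu$ have an invariant subspace with an analytic basis $U_\nu(H)$ such that

$$U_\nu(0)=w_\nu\otimes I,\qquad X_1U_\nu=I,\qquad MU_\nu=U_\nu Z_\nu .$$

Differentiating the last equation at $H=0$ and multiplying by $u_\nu^T\otimes I$ gives

$$Z_\nu(H)=\nu I+\sum_i\big(\operatorname{Res}_{\nu}G^0_{ii}\big)H_i+O(\|H\|^2).$$

The matrix of residues has rank $n$, by the linear independence in Step 1. The map $H\mapsto(Z_\nu(H))_\nu$ thus has injective derivative at zero. Choose $L_0$ so that it is defined and injective for $\|H\|\le L_0$.

In this range, every eigenvector $v$ of $M$ in the subspace for $\nu$ satisfies $X_1v\ne0$. Moreover $X_1v$ is an eigenvector of $Z_\nu$ with the same eigenvalue. When the $\lambda_j$ are distinct, the pairs $(\lambda_j,X_1v_j)$ therefore determine $H$.

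*Step 3: comparing the runs.*

Let $\mathbf m^k$ list the monomials of degrees $1,\dots,m$ in the state of the second run. By (2) and (6),

$$\mathbf m^{k+1}=\Theta\,\mathbf m^k+O(\varrho^{(m+1)k})$$

for some $\varrho<1$ independent of $m$. Here $\Theta$ is block triangular, and its eigenvalues are products of the $\lambda_l'$. Letting $m$ grow, every pole of $\sum_k(x_1^k-x^*)z^k$ is the reciprocal of such a product.

In particular, each $\lambda_j$ is a product of the $\lambda'_l$. The $\lambda_j$ generate a group of rank $N$, so the $N$ numbers $\lambda'_l$ are multiplicatively independent. Proposition 1(a) now applies to the second run, and the same rank count shows that none of its amplitudes vanishes.

Proposition 1(c) and Step 2 give $H'=H$ and $V'_i=V_i$. Step 4 of the proof of Theorem 1, with $c=1$, completes the argument. ∎

Finally, we show that transience cannot be weakened to geometric decay. Telescoping geometric noise goes back to Mo and Murray (2017). Comparing objectives that agree near the optimum is an idea of Wang and Nedić (2024).

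**Theorem 3.** Fix an instance, initial states and offsets, an integer $m\ge2$, and $q\in(\rho^m,1)$. Let the $\omega_j^k$ be independent $\mathcal N(0,\eta^2q^{2k}I)$ vectors, where $\eta>0$. Then $\xi^k=O(\varrho^k)$ almost surely for every $\varrho>\max(\rho,q)$.

Moreover, there is a constant $C_1$ with the following property. Suppose $f_i$ is replaced by $f'_i$, where

$$\|\nabla f_i'(x)-\nabla f_i(x)\|\le\delta\|x-x^*\|^m\qquad\text{for all }x.$$

Consider the joint law of all messages and all other agents' information. Its Kullback–Leibler divergence, from the original instance to the modified one, is at most $C_1\delta^2$.

**Proof.** By (6) and Minkowski's inequality, $\mathbb E\|\xi^k\|^{2m}=O(\varrho^{2mk})$ for every $\varrho>\max(\rho,q)$. The Borel–Cantelli lemma gives the first claim.

In both instances, the information in question is the same function of the sequence $(g^k)$. Given the past, $g_j^k$ is Gaussian with mean $\nabla f_j(x_j^k)$. The chain rule bounds the divergence by

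$$\sum_k\frac{\delta^2\,\mathbb E\|x_i^k-x^*\|^{2m}}{2\eta^2q^{2k}} .$$

Since $\max(\rho,q)^m<q$, we can choose $\varrho$ with $\varrho^m<q$, and the series converges. ∎

Finite divergence means that no attacker can distinguish the two objectives with certainty. For any $q\in(0,1)$, this applies to adding a small multiple of $\|x-x^*\|^{2l}e^{-\|x-x^*\|^2}$ with $l$ large, which preserves genericity. The choice $q=\rho$, $m=2$ covers changes in all derivatives of order three and higher, with no loss in the convergence exponent.

## 5 Application to Logistic Regression

Let $p\ge2$ and

$$
f_i(x)=\frac r2\|x\|^2+\sum_{l=1}^{S_i}\ell(a_{il}^Tx),\qquad\ell(t)=\log(1+e^{-t}),
$$

where $r>0$ is public. Each sample $a_{il}$ is a feature vector multiplied by its label, and lies in the open unit ball. We take steps small enough that Assumption 3 holds for all such datasets.

**Corollary 1.** Fix a transient mask, and suppose that one of the following holds.

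(i) The graph, weights and step sizes are arbitrary and unknown, and every $S_i\ge\binom{p+Q}{p}$, where $Q=3n^2p^2$.

(ii) They are known and satisfy the conditions of Theorem 2, and every $S_i\ge p$.

Then, for almost every dataset and almost every $\xi^0$, the observed sequence determines every sample of every agent. That is, two runs outside these exceptional sets with the same observed sequence have the same datasets, up to relabelling the agents in case (i).

**Proof.** We first verify genericity. The derivatives at $x^*$ are analytic functions of the samples, which range over a connected set. It suffices to find one dataset at which this map is a submersion, since it then pulls null sets back to null sets.

In case (ii), let each agent's samples span $\mathbb R^p$, and let all samples in the network sum to zero. Then $x^*=0$. Since $\ell'''(0)=0$, the differential of $H_i$ is

$$\frac14\sum_l\big(a_{il}\dot a_{il}^T+\dot a_{il}a_{il}^T\big),$$

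which is onto the symmetric matrices.

In case (i), fix a small $x_0\ne0$. Let $\iota(a)$ list the $\binom{p+Q}{p}-1$ derivatives of orders $1,\dots,Q$ of $x\mapsto\ell(a^Tx)$ at $x_0$. A linear functional of $\iota(a)$ has the form

$$\sum_{j=1}^Q\ell^{(j)}(a^Tx_0)\,\Pi_j(a),$$

with $\Pi_j$ homogeneous of degree $j$. The function $\ell^{(j)}$ has a pole of order exactly $j$ at $\mathrm i\pi$. Restricting to lines through the origin shows that the functional is constant on an open set only if all $\Pi_j$ vanish.

We can therefore choose $\binom{p+Q}{p}-1$ arbitrarily small samples at which the ranges of the differentials of $\iota$ span the target space. Give these samples to every agent, and set the remaining samples to zero. The total gradient $w$ at $x_0$ is then small.

Replace one zero sample by $tw$, where $t\in(0,3)$ solves $t\ell'(tw^Tx_0)=-1$. This makes $x^*=x_0$. We can now vary the derivatives of orders $2,\dots,Q$ freely while holding the gradients at $x_0$ fixed, and hence holding $x^*$ fixed. This is the required submersion.

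Exclude also the null set of datasets in which two samples agree up to sign or a nonempty set of samples sums to zero. By Proposition 1(b) and Theorem 1 or 2, each $f'_i-cf_i$ is a polynomial for some $c>0$.

Choose $u$ so that the numbers $|a^Tu|$, over both datasets, are nonzero and coincide only for samples equal up to sign. A sample $a$ contributes to $\frac{d}{dt}f_i(tu)$ poles of residue 1 at the odd multiples of $\mathrm i\pi/|a^Tu|$. In $f'_i-cf_i$, the poles nearest the origin must cancel. Hence $c=1$, and the two datasets of agent $i$ share a sample up to sign. Remove that sample and repeat. This use of poles follows Fefferman (1994).

It remains to determine the signs. Since $\ell(-t)=\ell(t)+t$, reversing a set of samples adds their sum to the total gradient. The two minimizers agree, so this sum is zero and the set is empty. ∎

The last step shows that in this model the offsets fail to protect even the affine terms, because the rest of the objective determines them.

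## 6 Conclusions

For generic analytic objectives, one exact run of gradient tracking, observed on one link, determines the network and every agent's objective up to an explicit finite-dimensional ambiguity. Distance from the attacker, trustworthy neighbors, fixed secret weights and transient masks do not prevent this. A geometrically decaying Gaussian mask does, and it preserves exact linear convergence. Two questions remain open: how much numerical precision the attack requires, and whether secret weights redrawn at every iteration can replace such a mask.
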